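# Ranking Skeleton Edges by Re-Running the PC Algorithm: Tight Bounds on the Cost of a Threshold Sweep

Claude

*Autonomous unpublished manuscript*

## Abstract

The light mutual min (LMM) algorithm of Mahdi and Mezey (2013) ranks the candidate edges of a Bayesian network in one run, whereas the PC algorithm ranks them by being re-run at many significance levels. We determine the worst-case cost of this sweep for the order-independent PC algorithm. Suppose that no run at a level $\alpha\le\alpha_0$ needs more than $T$ independence tests. Then all skeletons in that range can be computed with $T^{(1+o(1))\ln\ln T}$ tests. The bound is tight, including its leading constant: we construct data on which Fisher's $z$-test yields $T^{(1-o(1))\ln\ln T}$ different skeletons. Under the strong exponential time hypothesis, the same exponent is needed merely to decide which of two edges enters first. When conditioning sets are limited to a fixed size $k\ge2$, and all scheduled tests are counted, we find the exact exponent of the worst-case number of skeletons. For $k=4$ this number is $\Theta(T^{33/20})$.

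**Keywords:** Bayesian networks, skeleton, constraint-based learning, edge ranking, solution path

## 1. Introduction

Constraint-based methods recover the skeleton of a Bayesian network (BN) by rejecting an edge when some set of neighboring variables appears to separate its endpoints (Spirtes et al., 2001). The result depends on the significance level of the tests. Since a suitable level is rarely known, a ranked list of edges is often more useful than a single skeleton.

Mahdi and Mezey (2013, Section 6.3.2) obtain such a list from one run of LMM, using the order of backward elimination. They present this as an advantage over the PC algorithm, which they re-run on a grid of thresholds. It is not clear from their work whether the advantage is intrinsic. Runs at nearby thresholds share many tests, so a better implementation might deliver the PC ranking at little more than the cost of its most expensive run.

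In this paper, we determine how far one-run ranking can be carried over to the PC algorithm.

## 2. Contribution

Let $T$ bound the number of tests in any one run of the order-independent PC algorithm over the range of thresholds considered. We show that the worst-case number of skeletons in the range is

$$T^{\,\ln\ln T\,\pm\, O(\ln\ln\ln T)}.$$

The upper bound holds for every test statistic and comes with an algorithm. In particular, if all runs on $p$ variables are polynomial, the exact sweep needs $p^{O(\log\log p)}$ tests. The lower bound holds for Fisher's $z$-test, on constructed data where every run needs only $p^{2+o(1)}$ tests.

A ranking is a much smaller object than a list of all skeletons, so it could conceivably be found faster. We show that, under the strong exponential time hypothesis, comparing two edges already needs the same leading exponent. Under the weaker exponential time hypothesis, no method reproduces the PC ranking in time polynomial in $T$ and the input length.

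We also give the exact exponent for each fixed limit $k\ge2$ on the size of conditioning sets. This includes the limit $k=4$ used in most experiments of Mahdi and Mezey (2013).

Section 3 fixes the notation, and Section 4 reviews earlier work. Section 5 explains why one run does not determine the others. Section 6 states the results and gives the construction. The proofs are in the Appendices.

## 3. Definitions and Preliminaries

There are $p\ge2$ variables. Every test of $x\perp\!\!\!\perp y\mid Z$ has a real score $s(x,y\mid Z)$, symmetric in $x$ and $y$. At threshold $\tau$, the test *accepts* independence if $s(x,y\mid Z)\le\tau$. For Fisher's $z$-test on $n$ samples,

$$s(x,y\mid Z)=\sqrt{n-|Z|-3}\;\operatorname{artanh}|\hat\rho_{xy|Z}|,$$

where $\hat\rho_{xy|Z}$ is the sample partial correlation. The level $\alpha$ corresponds to $\tau=\Phi^{-1}(1-\alpha/2)$. A range $\alpha\le\alpha_0$ is therefore a range $\tau\ge\tau_0$.

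Throughout, PC means the order-independent version of Colombo and Maathuis (2014).

**Definition 1 (PC Skeleton)** *Let $G_0$ be the complete graph. Let $CP_x^\ell$ be the neighbor set of $x$ in $G_\ell$, and let $D_\ell(x)$ be its size. Round $\ell$ schedules the test $(x,y\mid Z)$ for every $x$, every $y\in CP_x^\ell$, and every $Z\subseteq CP_x^\ell\setminus\{y\}$ of size $\ell$. The graph $G_{\ell+1}$ is obtained from $G_\ell$ by deleting each edge that has an accepting scheduled test. With cap $k$, the output is $G_{k+1}$. Without a cap, the output is $G_{p-1}$.*

**Definition 2 (Cost)** *The cost of a run is its number of scheduled tests,*

$$\sum_\ell\sum_x(\ell+1)\binom{D_\ell(x)}{\ell+1}.$$

An implementation may *perform* fewer tests than this, by caching results and by abandoning an edge at its first accepting test. It still performs all tests of round 0, and all scheduled tests of an edge in each round that the edge survives.

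**Definition 3 (PC Ranking)** *The entry threshold of an edge is the supremum of the thresholds $\tau\ge\tau_0$ at which the edge is in the output, or $-\infty$ if there are none. The PC ranking orders edges by decreasing entry threshold.*

We use two standard hypotheses (Impagliazzo and Paturi, 2001). The exponential time hypothesis (ETH) implies that 3-SAT on $\nu$ variables has no $2^{o(\nu)}$-time algorithm. The strong hypothesis (SETH) states that for every $\gamma>0$ there is a $w$ such that $w$-SAT has no $O(2^{(1-\gamma)\nu})$-time algorithm.

## 4. Existing Approaches to Ranking Edges

Tsamardinos and Brown (2008) and Strobl et al. (2019) attach p-values to edges using the tests of one run. Closest to our question is the PATH algorithm of Huang and Zhou (2022). It thresholds the p-values from one execution of PC to obtain a sequence of graphs, which serves as a substitute for repeated executions. Like LMM, these methods define their own ordering of edges. They do not determine the cost of the exact sweep.

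We know of no published bound on that cost in terms of $T$. Counting all tests of the relevant orders gives $T^{O(\log T)}$ skeletons without a cap, and $O(T^{(k+2)/2})$ with cap $k$. Lower bounds on the number of independence tests, such as those of Franquesa Monés et al. (2026), concern one set of oracle answers and do not involve a varying threshold.

Worst-case solution paths have been studied for the Lasso (Mairal and Yu, 2012), support vector machines (Gärtner et al., 2012), and parametric shortest paths (Gusfield, 1980; Carstensen, 1983). We take the idea of counting the pieces of a path from that literature. Our lower bound reads a real parameter one digit at a time, as in the bit-extraction technique of Bartlett et al. (1998).

## 5. Difficulties when Varying the Threshold

Raising the threshold makes each test more likely to accept, but it can also restore an edge. If the edge $x-z$ is now deleted in an early round, then $x$ stops conditioning on $z$, and the only accepting test of another edge $x-y$ may no longer be scheduled. The restored edge can in turn cause deletions in later rounds.

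The cost of a run limits this effect. A node with $D$ neighbors in round $\ell$ schedules roughly $D^{\ell+1}/\ell!$ tests. Degrees in round $\ell$ are therefore at most about $\ell\,T^{1/(\ell+1)}$, and one change in that round can restore only about that many edges in the next. Multiplying over the rounds puts a harmonic sum in the exponent of $T$. There are only $O(\log T)$ rounds, so the sum is about $\ln\ln T$.

To attain this exponent, a construction must multiply the number of skeletons by nearly the full degree in each round. It must also keep the run inexpensive at every threshold, including those at which several tests are about to change their outcome.

## 6. Results and Methods

### 6.1 Complexity of the Sweep

**Theorem 4 (Number of Skeletons)**

1. *For arbitrary scores, with or without a cap, suppose that PC performs at most $T$ tests at each threshold in a set $\Theta$. Then it outputs at most $T^{\ln\ln T+O(\ln\ln\ln T)}$ different skeletons on $\Theta$. If $\Theta=[\tau_0,\infty)$, all these skeletons and the PC ranking can be computed with $T^{\ln\ln T+O(\ln\ln\ln T)}$ tests.*
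2. *For every $\tau_0>0$ and all large $T$, there is a data set on which uncapped PC with Fisher's $z$-test has cost at most $T$ at every $\tau\ge\tau_0$, and outputs at least $T^{\ln\ln T-O(\ln\ln\ln T)}$ different skeletons in that range.*

The first part counts only the tests performed, and the second counts all tests scheduled. The result therefore holds under either convention.

**Theorem 5 (Limited Conditioning Sets)** *Fix a cap $k\ge2$ and a threshold $\tau_0>0$, and let*

$$\beta_k=1+\frac1{k+1}+\sum_{i=4}^{k+1}\frac1i .$$

*If every run with $\tau\ge\tau_0$ has cost at most $T$, then PC outputs $O_k(T^{\beta_k})$ different skeletons in that range. For all large $T$, some data set meeting this cost bound yields $\Omega_k(T^{\beta_k})$ skeletons under Fisher's $z$-test.*

The first values are $\beta_2=4/3$, $\beta_3=3/2$ and $\beta_4=33/20$.

**Theorem 6 (Comparing Two Edges)** *Consider uncapped PC with Fisher's $z$-test and a fixed rational $\tau_0>0$. The input is a rational sample correlation matrix, a sample size written in binary, and two edges. The task is to decide which edge has the larger entry threshold. Let $T$ be the largest cost of a run with $\tau\ge\tau_0$. Up to factors polynomial in the input length:*

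1. *Under SETH, the task cannot be solved in time $T^{(1-\gamma)\ln\ln T}$ for any $\gamma>0$.*
2. *Under ETH, it cannot be solved in time $T^{o(\ln\ln T)}$.*

### 6.2 Switch Networks

The lower bounds use two kinds of variables: *hubs* $g=0,\dots,h-1$ and *switches*. Each hub has a shift $c_g$, each switch has a bias $u_v$, and each pair of distinct switches has a weight $w_{vv'}=w_{v'v}$. For a set $S$ of switches not containing $v$, put

$$\sigma(v,S)=u_v+\sum_{v'\in S}w_{vv'} .$$

A switch is *alive* at a hub while the edge between them is present, and is *removed* there when that edge is deleted. Two switches are *twins* if exchanging them preserves all biases and weights. We fix $\delta=1/10$.

**Lemma 7 (Realization)** *Fix $\tau_0>0$. For every switch network and every $n$ exceeding a fixed polynomial in $p$ and the largest absolute parameter, there is a data set of size $n$ with the following properties. Write $\tau=\tau_0(1+n^{-2/3}t')$ with $t'\ge0$, and call $t=t'-c_g$ the local time of hub $g$.*

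1. *Only edges between a hub and a switch can survive round 0.*
2. *A switch $v$ alive at $g$ is removed in round $\ell$ if $\sigma(v,S)\le t-\delta$ for some set $S$ of $\ell$ other switches alive at $g$ at the start of the round.*
3. *It is removed in round $\ell$ only if $\sigma(v,S)\le t+\delta$ for such a set $S$, or for $S=\emptyset$.*
4. *At each hub, twins are alive in exactly the same rounds.*

### 6.3 A Counter with Small Neighbor Sets

Choose $k\ge1$ and integers $m_0,\dots,m_k\ge2$. Define the radices $r_j=2m_j-1$, the place values $P_j=\prod_{i>j}r_i$, and $N=P_{-1}=\prod_i r_i$.

A *code* is a string $(d_0,\dots,d_k)$ of even integers with $0\le d_j<r_j$. There are $\prod_j m_j$ codes. A *clause* is a set of pairs $(i,e)$, and a code satisfies it if $d_i=e$ for one of these pairs. We fix a list of clauses, which is empty except in the proof of Theorem 6.

The network reads digit $j$ of the local time in round $j$ and stores it in a single edge in round $j+1$. Odd digits act as guards between the even ones. An odd or ambiguous digit clears all later stages, so it cannot leave a large neighbor set behind.

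**Switches.** There are five groups.

1. *Detectors* $A_j=\{a_{j,d}:0\le d\le r_j\}$, for $0\le j\le k$.
2. *Latches* $B_j$, for $0\le j\le k$. For $0\le d\le r_j$, the set $B_j$ contains one switch $b_{j,d}$ if $d$ is even, and $k+3$ twin copies of $b_{j,d}$ if $d$ is odd.
3. One switch for each clause, and an *output* switch $o$.
4. A set $E$ of $k+3$ *erasers*, and one *pad*.
5. Three *controls*: two *timers* and one *off switch*.

Detectors and clause switches are called *transient*. Let $p_0$ be the total number of switches.

**Stages.** The first three groups are divided into stages $W_j$ with input sets $J_j$. Sets $A_i$ and $B_i$ with an index out of range are empty.

$$
\begin{aligned}
W_j&=A_j\cup B_{j-1}, & J_j&=A_{j-1}\cup B_0\cup\dots\cup B_{j-2}\qquad(0\le j\le k+1),\\
W_{k+2}&=\{\text{clause switches}\}, & J_{k+2}&=B_0\cup\dots\cup B_k\cup\{\text{pad}\},\\
W_{k+3}&=\{o\}, & J_{k+3}&=J_{k+2}\cup W_{k+2}.
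\end{aligned}
$$

**Parameters.** Let $\Lambda_j=(10Np_0^2)^{k+4-j}$. For $v\in W_j$ and $v'\in J_j$, set

$$u_v=j\Lambda_j+\theta(v),\qquad w_{vv'}=-\Lambda_j+\theta(v,v'),$$

with the following values.

| $v$ | $\theta(v)$ | $\theta(v,a_{j-1,e})$ | $\theta(v,b_{i,e})$, $e$ even |
|---|---|---|---|
| $a_{0,d}$ | $(d+1)P_0$ | not an input | not an input |
| $a_{j,d}$, $j\ge1$ | $(d+1)P_j-N$ | $N+eP_{j-1}$ | $eP_i$ |
| $b_{j-1,d}$ | $(d+1)P_{j-1}+\frac14-4N$ | $N$ if $e<d$, else $4N$ | $eP_i$ |
| clause | $2N$ | not an input | $-3N$ if $(i,e)$ is in the clause, else $0$ |
| $o$ | $-N$ | not an input | $0$ |

If the input $v'$ is a latch with an odd digit, then $\theta(v,v')=-3N$. If it is the pad or a clause switch, then $\theta(v,v')=0$. The remaining parameters are as follows, with $U=2p_0\Lambda_0$.

- The weight between an eraser and a transient switch of $W_j$ is $-\frac{2j+1}{2j+2}\Lambda_j$.
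- The erasers and the pad have bias $U$.
- The timers have bias $2U$ and mutual weight $-2U-1$. Call the erasers and the copies of $b_{0,r_0}$ *protected*. The weight between a timer and a non-control switch $v$ is $N+2-u_v$ if $v$ is protected, and $N+1-u_v$ otherwise.
- The off switch has bias $0$, and weight $-2U-h(N+3)$ with every other switch.
- All other weights are zero, and the shifts are $c_g=g(N+3)$.

**Lemma 8 (Behavior of the Counter)** *Run uncapped PC on the data of Lemma 7 for this network. The following hold at a hub with local time $t$.*

1. *If $t<-\delta$ or $t\ge N+2+\delta$, no switch survives round 1.*
2. *At the start of round $\ell\ge2$, only the following can be alive: the sets $A_j$ and $B_j$ with $j\ge\ell-1$; at most $2k+4$ other latches; the erasers, the pad and $o$; and, if $\ell\le k+3$, the clause switches.*
3. *Let $t=\frac12+\sum_jd_jP_j$ for a code $(d_0,\dots,d_k)$. The members of $A_j$ that survive round $j$ are the $a_{j,d}$ with $d\ge d_j$. From the end of round $j+1$ onward, exactly $b_{j,d_j}$ is alive in $B_j$. The switch $o$ survives all rounds if and only if the code satisfies every clause.*
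4. *For any $t$, if $o$ survives all rounds, then some code satisfies every clause.*

## 7. Conclusion

For the order-independent PC algorithm, the exact ranking of edges can be computed at a cost only slightly more than polynomial in that of the most expensive run. The exponent is $(1+o(1))\ln\ln T$. It is optimal for listing the skeletons and, under SETH, for comparing two edges. Under ETH, a method that stays within a polynomial of that run's cost must sometimes return a different ranking.

These are worst-case statements. The constructed data have very large sample sizes and contain exactly exchangeable variables, and we make no claim about typical data. We also do not treat the MaxMin algorithm or the order-dependent version of PC.

## Appendix A. Proof of the Upper Bounds

There are finitely many scores, so we may replace $\Theta$ by thresholds $\tau_1<\dots<\tau_M$, one for each pattern of test outcomes that occurs. We use the following quantities.

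- $L_\ell$ is the number of *pieces*, that is, maximal blocks of consecutive thresholds on which $(G_0,\dots,G_\ell)$ is constant.
- $I_\ell$ is the total number of *spells* in $G_\ell$. A spell of an edge is a maximal block of consecutive thresholds at which that edge belongs to $G_\ell$.
- $\Delta_\ell$ is the largest degree of $G_\ell$ at any of the thresholds.

Every change of a graph begins or ends a spell, and $G_1$ only shrinks as the threshold grows. Hence

$$L_\ell\le1+2\sum_{j=1}^{\ell}I_j,\qquad I_1\le\binom p2\le T.\tag{1}$$

**Lemma 9** *For every round $\ell\ge1$, $I_{\ell+1}\le4\Delta_{\ell+1}I_\ell$.*

**Proof** Say that $x$ is *disturbed* at $i$ if $CP_x^\ell$ differs between $\tau_{i-1}$ and $\tau_i$. For $i=1$, compare with the empty set. Each spell in $G_\ell$ has two endpoints, one beginning and at most one end, so there are at most $4I_\ell$ disturbances.

Suppose a spell of $x-y$ in $G_{\ell+1}$ begins at $\tau_i$ and neither endpoint is disturbed at $i$. Then $i>1$, and at $\tau_{i-1}$ the edge lies in $G_\ell$ and has the same scheduled tests in round $\ell$. All their scores exceed $\tau_i$, and hence $\tau_{i-1}$. The edge was therefore already in $G_{\ell+1}$ at $\tau_{i-1}$, a contradiction.

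Charge each spell in $G_{\ell+1}$ to an endpoint that is disturbed when the spell begins. Each disturbance receives at most $\Delta_{\ell+1}$ charges. ■

### A.1 Upper Bound in Theorem 5

Let $D(x)$ be the degree of $x$ in $G_1$ at $\tau_1$. The sets $CP_x^1$ decrease, so at most $D(x)$ disturbances of $x$ leave it with a nonempty neighbor set. Each of these receives at most $D(x)$ charges. Thus

$$I_2\le\sum_xD(x)^2\le p(p-1)+\sum_xD(x)(D(x)-1)\le T.$$

We have $\binom D{i}\ge(D/i)^i$ for $D\ge i$. Definition 2 therefore gives $\Delta_\ell\le(\ell+1)T^{1/(\ell+1)}$ for $\ell\le k$. Also, $\Delta_{k+1}\le\Delta_k$. Applying Lemma 9 for $\ell=2,\dots,k$ gives $I_j=O_k(T^{\beta_k})$ for all $j\le k+1$. Equation (1) completes the proof. ■

### A.2 Proof of Theorem 4, Part 1

Here $T$ bounds only the tests performed. If round $\ell$ schedules a test, some node has at least $\ell+1$ neighbors in $G_\ell$. An edge at that node has been tested with all $2^\ell-1$ proper subsets of $\ell$ other neighbors. The output is therefore $G_K$ at every threshold, for some $K\le\log_2(T+1)+1$. With cap $k$, we take $K\le k+1$.

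For $1\le\ell\le K$, each edge $x-y$ of $G_\ell$ has been tested with every $(\ell-1)$-subset of $CP_x^\ell\setminus\{y\}$. A test arises in this way from at most two endpoints, so

$$\sum_x\ell\binom{D_\ell(x)}{\ell}\le2T,\qquad\text{and hence}\qquad\Delta_\ell\le\ell\,(2T)^{1/\ell}.\tag{2}$$

*Early rounds.* Let $\ell_0=\min\{K,\lceil\ln T/\ln\ln T\rceil\}$. By (1), (2) and Lemma 9,

$$L_{\ell_0}\le3\ell_0\,(4\ell_0)^{\ell_0}\,(2T)^{1+\frac12+\dots+\frac1{\ell_0}}\le T^{\ln\ln T+O(1)} .$$

*Late rounds.* Let $\ell<j\le\min\{2\ell,K\}$, and consider one of the $L_\ell$ pieces. A test in rounds $\ell,\dots,j-1$ is specified by a node $x$ and an $i$-subset of $CP_x^\ell$ with one marked element, where $\ell<i\le2\ell$.

Such a subset is a union of two $\ell$-subsets, so $\binom Di\le\binom D\ell^2$. By (2), at most $2\ell^2(2T)^2$ different tests can be scheduled in these rounds anywhere on the piece. Each test changes its outcome at most once, and so

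$$L_j\le(1+8\ell^2T^2)\,L_\ell .$$

Only $O(\ln\ln\ln T)$ doublings lead from $\ell_0$ to $K$. Therefore $L_K\le T^{\ln\ln T+O(\ln\ln\ln T)}$.

*The algorithm.* Start with $\tau=\tau_0$ and run PC. Consider the tests whose edge survived the round in which the test was scheduled. All of them were performed. Let $\tau^+>\tau$ be their smallest score, with $\tau^+=\infty$ if there are none.

By induction on $\ell$, every $G_\ell$ is constant on $[\tau,\tau^+)$: deleted edges keep an accepting test, and surviving edges gain none. If $\tau^+$ is finite, the sequence of graphs must change there. In that case, set $\tau=\tau^+$ and repeat.

This procedure makes one run per piece and performs at most $TL_K$ tests. The endpoints of the pieces give all entry thresholds. ■

## Appendix B. Correctness of the Construction

### B.1 Proof of Lemma 7

Let $\varepsilon=\tau_0n^{-1/2}$ and $\eta=n^{-2/3}$. Define a symmetric matrix $R$ with unit diagonal by

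$$R_{gg'}=0,\qquad R_{vv'}=-\eta\,w_{vv'},\qquad R_{gv}=\varepsilon\,\bigl(1+\eta(u_v+c_g)\bigr),\tag{3}$$

for distinct hubs $g,g'$ and distinct switches $v,v'$. In this proof, the constants in $O(\cdot)$ are bounded by a polynomial in $p$ and the largest absolute parameter.

Since $\|R-I\|=O(n^{-1/2})$, the matrix is positive definite for large $n$. Take an $n\times p$ matrix with centered orthonormal columns and multiply it on the right by $R^{1/2}$. The result is a data set with sample correlation matrix $R$.

Two hubs have marginal score $0$, and two switches have marginal score $O(n^{-1/6})<\tau_0$. This proves Part 1. It follows that a scheduled test of an edge $g-v$ conditions only on switches or only on hubs.

If $Z$ is a set of switches, then $R_{ZZ}^{-1}=I+O(\eta)$. The conditional covariance is

$$R_{gv}-R_{gZ}R_{ZZ}^{-1}R_{Zv}=\varepsilon\bigl(1+\eta(\sigma(v,Z)+c_g)+O(\eta^2)\bigr).$$

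If $Z$ is a set of hubs, then $R_{gZ}=0$, and the conditional covariance is $R_{gv}$.

In both cases the two conditional variances are $1+O(1/n)$. Also, $\operatorname{artanh}\rho=\rho(1+O(1/n))$ for $\rho=O(\varepsilon)$, and $\sqrt{n-|Z|-3}=\sqrt n\,(1+O(1/n))$. Let $S=Z$ in the first case and $S=\emptyset$ in the second. Then

$$s(g,v\mid Z)=\tau_0\Bigl(1+\eta\bigl(\sigma(v,S)+c_g+O(n^{-1/3})\bigr)\Bigr).$$

For large $n$ the error term is less than $\delta$ in absolute value, which gives Parts 2 and 3.

Exchanging twins preserves $R$. Definition 1 does not depend on the order of the variables, so the exchange preserves every $G_\ell$. This gives Part 4. ■

### B.2 Proof of Lemma 8

**Step 1: The controls.** Every local time satisfies $t\ge-(h-1)(N+3)$.

Suppose the off switch survives round 0, as it must when $t<-\delta$. Then $t<\delta$, so the timers also survive round 0. In round 1, conditioning on the off switch removes every other switch, and conditioning on a timer removes the off switch. Nothing survives round 1.

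Suppose from now on that the off switch is removed in round 0, so that $t\ge-\delta$. If the timers are removed in round 0, then $t\ge2U-\delta$. All other biases are at most $U$, so every switch is removed in that round.

Otherwise, the timers remove each other in round 1. In the same round, conditioning on a timer gives $\sigma=N+2$ for a protected switch and $\sigma=N+1$ for every other non-control switch. Hence nothing survives if $t\ge N+2+\delta$, and only protected switches can survive if $t\ge N+2-\delta$.

This proves Part 1. Parts 2 and 4 also hold whenever at most the protected switches survive round 1.

The remaining case, which includes the times in Part 3, has

$$-\delta\le t<N+2-\delta,$$

with the off switch removed in round 0. In this case the timers act only in round 1. They never remove a protected switch, and they remove other non-control switches only if $t\ge N+1-\delta$.

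**Step 2: The leading terms.** Let $S$ contain no control. For an eraser or the pad, $\sigma(v,S)\ge U-p_0\Lambda_0>N+3$. Thus the erasers survive all rounds, and the pad can be removed only by a timer.

For $v\in W_j$, define

$$\lambda(v,S)=j-|S\cap J_j|-\frac{2j+1}{2j+2}\,|S\cap E|\cdot\mathbf 1[v\text{ is transient}].$$

All values of $\theta$ lie in $[-4N,4N]$. The only other terms in $\sigma(v,S)$ come from later stages that have $v$ as an input. Therefore

$$|\sigma(v,S)-\Lambda_j\lambda(v,S)|\le4Np_0+p_0\Lambda_{j+1}\le5Np_0\Lambda_{j+1}.$$

A nonzero $\lambda$ has absolute value at least $1/(2j+2)\ge1/p_0$, and $\Lambda_j/p_0=10Np_0\Lambda_{j+1}$. So $\lambda>0$ implies $\sigma>t+\delta$, and $\lambda<0$ implies $\sigma<t-\delta$. This gives two facts.

- **(F1)** Apart from the action of timers, a switch of $W_j$ cannot be removed before round $j$. In round $j$, it can be removed only by a set of $j$ inputs. A latch or the output in $W_j$ cannot be removed in a later round that starts with fewer than $j$ of its inputs alive.
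- **(F2)** Every transient switch of $W_j$ is gone by the end of round $j+1$, because $j+1$ erasers give $\lambda=-\frac12$.

For a set $S$ of exactly $j$ inputs, the terms in $\Lambda_j$ cancel, and $\sigma(v,S)=\theta(v)+\sum_{v'\in S}\theta(v,v')$.

**Step 3: Reading the digits.** Call digit $j$ *clean* if exactly one switch of $B_j$ survives round $j+1$. Odd latches have twins, so that switch has an even index. Write $V_j=\sum_{i<j}d_iP_i$.

We prove the following by induction on $j\le k$. If digits $0,\dots,j-1$ are clean, then there is a $d_j\in\{0,\dots,r_j\}$ such that:

- **(i)** The survivors of round $j$ in $A_j$ are the $a_{j,d}$ with $d\ge d_j$.
- **(ii)** $V_{j+1}-\delta\le t<V_{j+1}+P_j+\delta$.
- **(iii)** The survivors of round $j+1$ in $B_j$ are all copies of $b_{j,d_j}$, possibly together with all copies of $b_{j,d_j-1}$. They survive all later rounds.

Clean digits satisfy $d_i\le r_i-1$, so $V_j+P_{j-1}\le N$. If $j\ge1$, then (ii) for digit 0 gives $t<N+\delta$, and the timers remove no non-control switch.

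*Detectors.* For $j\ge1$, the inputs alive at the start of round $j$ are the $j-1$ latches $b_{i,d_i}$ with $i\le j-2$, and the detectors $a_{j-1,e}$ with $e\ge d_{j-1}$. The latch values of $\theta$ are below $N$. The detector values are at least $N$ and are nondecreasing in $e$.

The minimum of $\sigma(a_{j,d},S)$ over sets of $j$ alive inputs is therefore attained by all the latches and the first alive detector. It equals

$$V_j+(d+1)P_j.\tag{4}$$

This formula also holds for $j=0$, with $S=\emptyset$.

The values (4) are at least $1>2\delta$ apart, so the survivors form a final segment of $A_j$. The segment is nonempty. Indeed, for $d=r_j$ the value is $N+P_0\ge N+3$ if $j=0$. If $j\ge1$, it is $V_j+P_{j-1}+P_j>t-\delta+1$, by (ii) for digit $j-1$. This proves (i).

The survival of $a_{j,d_j}$ gives the upper inequality in (ii). The removal of $a_{j,d_j-1}$ gives the lower one if $d_j>0$. If $d_j=0$, the lower inequality is the known bound $t\ge V_j-\delta$.

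*Latches.* In round $j+1$, the alive inputs of $B_j$ are $j$ latches and the detectors in (i). By the same argument, the minimum of $\sigma(b_{j,d},S)$ over sets of $j+1$ alive inputs is

$$V_j+(d+1)P_j+\tfrac14-3N\cdot\mathbf 1[d>d_j].\tag{5}$$

- If $d>d_j$, this is at most $\frac14-N<t-\delta$, so the latch is removed.
- If $d\le d_j-2$, it is at most $V_{j+1}-\frac34<t-\delta$ by (ii), so the latch is removed.
- If $d=d_j$, it exceeds $t-\delta+\frac14>t+\delta$ by (ii), so no set of inputs removes the latch.

When $j=0$, timers can act on $B_0$ only if $t\ge N+1-\delta$. Then $d_0=r_0$ by (ii), and the copies of $b_{0,d_0}$ are protected. So all copies of $b_{j,d_j}$ survive round $j+1$ in every case. The copies of $b_{j,d_j-1}$, being twins, survive or are removed together.

By (F2), $A_j$ is gone after round $j+1$. The surviving latches lie in $W_{j+1}$ and then have only $j$ alive inputs, so they persist by (F1). This proves (iii) and completes the induction.

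**Step 4: A digit that is not clean.** Let $i$ be the first such digit. By (iii), the $k+3$ copies of an odd latch in $B_i$ survive all rounds.

These copies are inputs of every stage $W_j$ with $i+2\le j\le k+3$. Conditioning on $j$ of them gives $\sigma\le2N-3Nj<t-\delta$. Each such stage is therefore entirely gone by the end of round $j$. In particular, $o$ is removed.

The latches that outlast the round of their stage are one for each digit before $i$, and at most $k+4$ from $B_i$. Their number is at most $2k+4$. Together with (F2), this gives Parts 2 and 4 in this case.

**Step 5: All digits clean.** Now $(d_0,\dots,d_k)$ is a code, $t<N+\delta$, and Part 2 follows from (iii) and (F2).

In round $k+2$, a clause switch has exactly $k+2$ alive inputs: the $k+1$ latches and the pad. They give $\sigma\le-N$ if the code satisfies the clause, and $\sigma=2N$ otherwise. Exactly the unsatisfied clauses survive this round.

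If some clause survives, then $o$ has at least $k+3$ alive inputs in round $k+3$. Any $k+3$ of them give $\sigma=-N$, so $o$ is removed. If no clause survives, then $o$ has only $k+2$ alive inputs and survives all rounds by (F1). This proves Part 4.

Finally, let $t=\frac12+\sum_jd_j^*P_j$ for a code $d^*$. Suppose the digits before $j$ are clean and agree with $d^*$. The values (4) are integers, and they lie below $t$ exactly when $d<d_j^*$. Hence $d_j=d_j^*$.

For $d=d_j-1$, the value (5) is $V_{j+1}+\frac14\le t-\frac14$, so that latch is removed and digit $j$ is clean. Induction on $j$ gives Part 3. ■

## Appendix C. Proof of the Lower Bounds

### C.1 Proof of Theorem 4, Part 2

For a large integer $q$, take

$$h=1,\qquad k=\lfloor q/(\ln q)^2\rfloor,\qquad m_j=2^{\lceil q/(j+2)\rceil}.$$

For use in Section C.3, we allow $q^{O(1)}$ clauses. We bound the cost at an arbitrary $\tau\ge\tau_0$.

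We have $p\le q^{O(1)}2^{q/2}$, and after round 0 every edge meets the single hub. Rounds 0 and 1 therefore cost at most $2p^2$.

For $2\le\ell\le k+3$, Part 2 of Lemma 8 bounds the degree of the hub by $q^{O(1)}2^{q/(\ell+1)}$. The cost of round $\ell$ is at most the $(\ell+1)$-th power of this degree, which is at most $q^{O(k)}2^q$.

From round $k+4$ onward the degree is at most $3k+9$, so all these rounds together cost $2^{O(k)}$. Every run thus has cost at most

$$q^{O(k)}2^q=2^{\,q(1+O(1/\ln q))}.\tag{6}$$

Since $p\ge2^{q/2}$, this is at most $p^{2+o(1)}$.

By Part 3 of Lemma 8, different codes give different skeletons. There are $2^{\nu(q)}$ codes, where

$$\nu(q)=\sum_{j=0}^k\Bigl\lceil\frac q{j+2}\Bigr\rceil=q\bigl(\ln q+O(\ln\ln q)\bigr).\tag{7}$$

Given $T$, choose the largest $q$ for which the bound (6) is at most $T$. Then $q=(1-O(1/\ln\ln T))\log_2T$, and (7) gives $2^{\nu(q)}\ge T^{\ln\ln T-O(\ln\ln\ln T)}$. ■

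### C.2 Lower Bound in Theorem 5

Let $k$ be the cap, use no clauses, and for large $Q$ take

$$h=m_0=\lceil Q^{1/3}\rceil,\qquad m_j=\lceil Q^{1/(j+2)}\rceil\quad(1\le j<k),\qquad m_k=m_{k-1}.$$

The capped run consists of rounds $0,\dots,k$ of the uncapped run, so Lemma 8 applies to these rounds. Since $p=O_k(Q^{1/3})$, rounds 0 and 1 cost $O_k(Q)$.

The local times of different hubs differ by at least $N+3$. By Part 1 of Lemma 8, at most one hub has edges after round 1. By Part 2, its degree in round $\ell$, for $2\le\ell\le k$, is $O_k(m_{\ell-1})=O_k(Q^{1/(\ell+1)})$. Every run therefore has cost $O_k(Q)$.

For each hub and each code, choose the threshold that gives that hub the local time in Part 3. The output identifies the hub, since no other hub has edges. Its latches identify $d_0,\dots,d_{k-1}$, and its detectors in $A_k$ identify $d_k$. There are thus at least $h\prod_jm_j\ge Q^{\beta_k}$ skeletons. Taking $Q$ to be a small constant multiple of $T$ completes the proof. ■

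### C.3 Proof of Theorem 6

Fix $w$, and take a $w$-CNF formula on $\nu$ variables. After removing repetitions, it has $O(\nu^w)$ clauses. Choose the least $q$ with $\nu(q)\ge\nu$. By (7), $q\ln q=(1+o(1))\nu$.

Use the network of Section C.1, and identify the variables of the formula with distinct bits of the numbers $d_j/2\in\{0,\dots,m_j-1\}$. Each clause of the formula becomes the set of pairs $(i,e)$ for which $d_i=e$ makes one of its literals true.

By Parts 3 and 4 of Lemma 8, the edge between the hub and $o$ is present at some time $t\ge\frac12$ if the formula is satisfiable. Otherwise it is absent at every $\tau\ge\tau_0$.

For the second edge, add two variables with mutual correlation $\varepsilon(1+\eta/4)$ and zero correlation with all others. Their edges to the rest of the network are deleted in round 0, so (6) and Lemma 8 still hold. By the calculation in Section B.1, their edge has its entry threshold at a time within $\delta$ of $\frac14$. Hence the edge to $o$ ranks higher if and only if the formula is satisfiable.

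All network parameters are rationals with $q^{O(1)}$ bits. Choose $n$ in Lemma 7 to be a sixth power with $q^{O(1)}$ bits. Then the matrix (3) is rational, and the instance can be written down in time $2^{O(q)}=2^{o(\nu)}$.

By (6), $T\le2^{(1+o(1))q}$. An algorithm with running time $T^{(1-\gamma)\ln\ln T}$, up to polynomial factors and with $0<\gamma<1$, would therefore decide $w$-SAT in time

$$2^{(1-\gamma+o(1))\,q\ln q}=2^{(1-\gamma+o(1))\,\nu}$$

for every $w$. This contradicts SETH. Likewise, running time $T^{o(\ln\ln T)}$ would decide 3-SAT in time $2^{o(\nu)}$, contradicting ETH. ■

## References

P. L. Bartlett, V. Maiorov, and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 10(8), 1998.

P. J. Carstensen. *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*. PhD thesis, University of Michigan, 1983.

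D. Colombo and M. H. Maathuis. Order-independent constraint-based causal structure learning. *Journal of Machine Learning Research*, 15, 2014.

M. Franquesa Monés, J. Zhang, and C. Uhler. On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844, 2026.

B. Gärtner, M. Jaggi, and C. Maria. An exponential lower bound on the complexity of regularization paths. *Journal of Computational Geometry*, 3(1), 2012.

D. Gusfield. *Sensitivity Analysis for Combinatorial Optimization*. PhD thesis, University of California, Berkeley, 1980.

J. Huang and Q. Zhou. Partitioned hybrid learning of Bayesian network structures. *Machine Learning*, 111, 2022. arXiv:2103.12188.

R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *Journal of Computer and System Sciences*, 62(2), 2001.

R. Mahdi and J. Mezey. Sub-local constraint-based learning of Bayesian networks using a joint dependence criterion. *Journal of Machine Learning Research*, 14:1563–1603, 2013.

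J. Mairal and B. Yu. Complexity analysis of the Lasso regularization path. In *Proceedings of the 29th International Conference on Machine Learning*, 2012. arXiv:1205.0079.

P. Spirtes, C. Glymour, and R. Scheines. *Causation, Prediction, and Search*, 2nd edition. MIT Press, 2001.

E. V. Strobl, P. L. Spirtes, and S. Visweswaran. Estimating and controlling the false discovery rate of the PC algorithm using edge-specific p-values. *ACM Transactions on Intelligent Systems and Technology*, 10(5), 2019.

I. Tsamardinos and L. E. Brown. Bounding the false discovery rate in local Bayesian network learning. In *Proceedings of the 23rd National Conference on Artificial Intelligence*, pages 1100–1105, 2008.
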